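# How Many Passes Does an On-Line Structured SVM Solver Need? Tight Bounds for Span Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-line solver for Structured Output Support Vector Machines (SO-SVM) sweeps through the $m$ training examples and calls the classification oracle at most once per example in each pass. Let $K=R^2/(\lambda\varepsilon)$, where $R$ bounds the features, $\lambda$ is the regularization constant and $\varepsilon$ is the precision. We give a solver which reshuffles the examples before each pass and certifies an $\varepsilon$-optimal solution after $\mathcal O(K/m+\log\log m)$ passes in expectation. For $K\ge m$ we prove that both terms are necessary for span solvers, whose iterates are linear combinations of the features returned so far. Span solvers that keep the same order in all passes need $\Omega(K^{4/5}/m^{3/5})$ passes, however that order is chosen. At the precision $R^2/(\lambda m)$, reshuffling thus reduces the number of passes from $\Omega(m^{1/5})$ to $\Theta(\log\log m)$. The lower bounds are worst-case over the dimension, the label sets and the oracle's tie-breaking rule. The upper bound extends to all convex Lipschitz finite sums.

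## 1 Introduction

Training an SO-SVM is a convex problem whose cost is usually dominated by calls to a classification oracle. Solvers are therefore compared by the number of passes they make through the data. A batch method such as the Cutting Plane Algorithm (CPA) [6] queries all examples at one point and needs $\mathcal O(K)$ passes. An on-line method updates its solution after every call, in the hope that one pass will do the work of $m$ batch iterations.

Franc's FASOLE [5] is an on-line method with a certificate of optimality. In the experiments of [5] it needs an order of magnitude fewer effective passes than CPA, although the bound stated there is weaker than that of CPA. The Block-Coordinate Frank-Wolfe algorithm (BCFW) [8] provably gains the factor $m$, but its analysis needs examples drawn independently with replacement. In a true pass, the next example depends on those that produced the current solution. For non-smooth losses this dependence is harmful: reshuffled Stochastic Gradient Descent (SGD) can be polynomially slower than SGD with replacement [7].

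In this paper we ask what the best on-line solver can achieve. We show that reshuffled passes deliver the full factor $m$, together with a certificate, at an additive cost of $\log\log m$ passes. For span solvers, a class containing all the methods above, this cost cannot be avoided, and no fixed order can replace reshuffling.

| Order of examples | Worst-case passes of the best span solver, $K\ge m$ | At $K=m$ |
|---|---|---|
| fresh random order in each pass | $\Theta(K/m+\log\log m)$ | $\Theta(\log\log m)$ |
| any orders, even adaptively chosen | $\Theta(K/m+\log\log m)$ | $\Theta(\log\log m)$ |
| one order for all passes, even a random one | $\Omega(K/m+K^{4/5}/m^{3/5})$ | $\Omega(m^{1/5})$ |

The main observation is that sampling without replacement can spoil the primal value of an iterate, but it does not slow down the dual value. A good dual solution locates the primal optimum up to a small distance. A short sequence of more strongly regularized problems then turns small distance into small primal error.

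Section 2 formulates the problem and Section 3 presents the solver. Section 4 discusses related work, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Formulation of the Problem

Let $\mathcal I=\{1,\dots,m\}$ with $m\ge4$. Example $i$ has a finite label set $\mathcal Y_i$. A label $y$ has a loss $\Delta_i(y)\ge0$ and a feature vector $\psi_i(y)\in\mathbb R^n$ with $\|\psi_i(y)\|\le R$. Both vanish at the true label. Put
$$s_i(y,w)=\Delta_i(y)+\langle w,\psi_i(y)\rangle,\qquad f_i(w)=\max_{y\in\mathcal Y_i}s_i(y,w),\qquad F=\frac1m\sum_{i\in\mathcal I}f_i .$$
The SO-SVM problem is to minimize
$$P(w)=\frac\lambda2\|w\|^2+F(w).\tag{1}$$
We write $P^*$ for the minimum. The dual feasible set $\mathcal A$ consists of all $\alpha\ge0$ with $\sum_y\alpha_i(y)=1/m$ for every $i$, and the dual objective is
$$D(\alpha)=\sum_{i,y}\alpha_i(y)\Delta_i(y)-\frac1{2\lambda}\Big\|\sum_{i,y}\alpha_i(y)\psi_i(y)\Big\|^2 .$$
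Since $D(\alpha)\le P^*$, a pair with $P(w)-D(\alpha)\le\varepsilon$ certifies that $w$ is $\varepsilon$-optimal.

Given $(i,w)$, the *oracle* returns a label maximizing $s_i(\cdot,w)$, together with its loss and feature vector. The oracle is a fixed function of $(i,w)$ and is part of the problem. It has no memory and does not know the order of the examples.

A solver is *on-line* if its calls are grouped into consecutive passes, each containing at most one call per example. It has a *fixed order* if the calls of all passes follow the same permutation of $\mathcal I$. It is a *span solver* if every query point, and the output, lies in the linear span of the feature vectors returned earlier. We do not restrict memory, randomization or computation between calls. In particular, a solver may cache all labels and re-optimize over them.

## 3 Proposed Algorithm

We build the solver in three steps. All proofs are in the supplementary material after the references.

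### 3.1 A Generic Pass

We need a version of (1) with a movable regularizer. For $\mu>0$ and $c\in\mathbb R^n$ let
$$Q(w)=\frac\mu2\|w-c\|^2+F(w),\qquad L(w,\alpha)=\frac\mu2\|w-c\|^2+\sum_{i,y}\alpha_i(y)s_i(y,w).$$
Let $w_Q$ be the minimizer of $Q$, and let $Q^*=Q(w_Q)$. Define
$$D_Q(\alpha)=\min_wL(w,\alpha),\qquad w(\alpha)=c-\frac1\mu\sum_{i,y}\alpha_i(y)\psi_i(y).$$
Then $L(w,\alpha)=D_Q(\alpha)+\frac\mu2\|w-w(\alpha)\|^2$. Since $L(w_Q,\alpha)\le Q^*$ for $\alpha\in\mathcal A$, we have
$$\frac\mu2\|w(\alpha)-w_Q\|^2\le Q^*-D_Q(\alpha).\tag{2}$$
For $(\mu,c)=(\lambda,0)$ we recover $Q=P$ and $D_Q=D$.

Algorithm 1 makes one pass of subgradient steps from a point $u$. The parameter $A\ge0$ is the weight given to $u$.

> **Algorithm 1.** PASS$(\mu,c,u,A)$
>
> 1. Draw a fresh uniformly random permutation $\pi$ of $\mathcal I$. Set $w_1:=u$ and $\beta:=0$.
> 2. For $t=1,\dots,m$:
>    - call the oracle at $(\pi(t),w_t)$ to get a label $\hat y_t$ with feature vector $g_t$;
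>    - set $\beta_{\pi(t)}(\hat y_t):=1/m$;
>    - set $w_{t+1}:=\big((A+t-1)w_t+c-g_t/\mu\big)/(A+t)$.
> 3. Return $(w_{m+1},\beta)$.

Every example is visited exactly once, so $\beta\in\mathcal A$.

### 3.2 Solving the Dual

Algorithm 2 uses one pass to find a starting point. It then averages the dual points of $T$ further passes.

> **Algorithm 2.** DUAL$(\mu,c,T)$
>
> 1. Let $u_0$ be the point returned by PASS$(\mu,c,c,0)$.
> 2. For $e=1,\dots,T$, set $(u_e,\beta^e):=$ PASS$(\mu,c,u_{e-1},me/2)$.
> 3. Return $\alpha:=\sum_e(e+1)\beta^e\big/\sum_e(e+1)$ and $w(\alpha)$.

**Theorem 1.** *For $T\ge2$, Algorithm 2 makes $T+1$ passes and returns $\alpha\in\mathcal A$ with*
$$\mathbb E\,[Q^*-D_Q(\alpha)]\le\frac{121R^2}{\mu mT}.$$

The proof, in Section S.1, has two parts. First, a shuffled pass stays close to a deterministic sequence of $m$ batch steps, so $w_t$ has small variance. Second, we compare the loss of the next example with the objective at the mean $\mathbb Ew_t$, which does not depend on the permutation. The solver cannot compute this mean, but a bound on the dual value needs only the inequality $Q(\mathbb Ew_t)\ge Q^*$.

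### 3.3 Recovering a Certified Primal Solution

By (2), the point $w(\alpha)$ is near the optimum. Its objective value may still be poor because $F$ is not smooth. Algorithm 3 therefore adds a quadratic term centered at this point and solves the dual again. Once a few passes are more accurate than necessary, the regularization can grow doubly exponentially.

> **Algorithm 3.** Reshuffled on-line solver
>
> 1. Set $\lambda_0:=\lambda$, $c_0:=0$ and $j:=0$.
> 2. Repeat the following, stopping after the first round that ends with $\lambda_j\ge2R^2/\varepsilon$:
>    - $\kappa_j:=R^2/(\lambda_jm\varepsilon)$ and $T_j:=\lceil5000(1+\sqrt{\kappa_0\kappa_j})\rceil$;
>    - $(\alpha^j,v_j):=$ DUAL$(\lambda_j,c_j,T_j)$;
>    - $\lambda_{j+1}:=\lambda_j\max\{4,\kappa_j^{-1/2}\}$;
>    - $c_{j+1}:=\big(\lambda_jc_j+(\lambda_{j+1}-\lambda_j)v_j\big)/\lambda_{j+1}$;
>    - $j:=j+1$.
> 3. Set $\hat w:=c_j$ and evaluate $P(\hat w)$ in one more pass.
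> 4. If $P(\hat w)-D(\alpha^0)\le\varepsilon$, return $(\hat w,\alpha^0)$. Otherwise go to step 1.

This is an on-line span solver. A dual point enters the computation only through its weighted sums of losses and features. If only the value $D(\alpha^0)$ is required, the solver stores a constant number of vectors besides the permutation and does $\mathcal O(n)$ arithmetic per call. We have not optimized the constants.

**Theorem 2.** *For every problem (1) and every $\varepsilon>0$, steps 1–3 make $\mathcal O(K/m+\log\log m)$ passes and give*
$$\mathbb E\,[P(\hat w)-D(\alpha^0)]\le\varepsilon/2.$$
*Hence Algorithm 3 returns a certified $\varepsilon$-optimal solution after $\mathcal O(K/m+\log\log m)$ passes in expectation. The implied constants are absolute.*

The proof is in Section S.2. It uses only that the $f_i$ are convex and $R$-Lipschitz, which gives the following consequence.

**Corollary 1.** *Let $f_1,\dots,f_m$ be convex $R$-Lipschitz functions on $\mathbb R^n$ with subgradient oracles, and let $B>0$ be given. There is an absolute constant $C$ such that, for $T\ge C\log\log m$, at most $T$ reshuffled passes produce a point $\hat w$ with*
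$$\mathbb EF(\hat w)-\min_{\|w\|\le B}F(w)=\mathcal O\big(RB/\sqrt{mT}\big).$$

This is the rate of SGD with $mT$ independent samples.

## 4 Relation to Existing Methods

**FASOLE [5] and CPA [6].** Both are on-line span solvers with a fixed order in the sense of Section 2. This remains true with FASOLE's label cache, reduced problem and variable shrinking. Theorem 4 below therefore limits every change of working set selection in these methods. It counts passes, including those in which some calls are skipped.

**BCFW [8].** With independent sampling, BCFW reaches an expected duality gap $\varepsilon$ after $\mathcal O(K)$ calls, plus a warm-up of $m$ times a logarithmic factor. Theorem 2 obtains the same leading term from true passes.

**Shuffled subgradient methods.** Shamir [14] analyzes one pass through transductive Rademacher complexity, which needs structure beyond convexity and Lipschitz continuity. For general convex Lipschitz losses and $R=B=1$, Koren et al. [7] prove the rate $m^{-1/4}T^{-1/2}$ for reshuffled SGD. Liu and Zhou [9] treat the last iterate and strongly convex regularizers. The lower bound in [7] gives $\Omega(m^{-1/4}T^{-3/4})$ for suffix averages of SGD with a constant step of at most $(2mT)^{-1/2}$; see the recent account in [16, Sec. 3.4]. No sharper analysis of that method can therefore reach accuracy $m^{-1/2}$ in fewer than order $m^{1/3}$ passes. Corollary 1 reaches it in $\mathcal O(\log\log m)$ passes. The lower bound in [7] concerns one algorithm, whereas ours concern all span solvers. For smooth objectives see [10,17].

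**Borrowed techniques.** Reading a dual solution off an on-line regret bound is standard [13], and the variance formula in Lemma 1 is used in [10]. Recursive regularization comes from Allen-Zhu [1]; see also [4]. Its use to convert distance into objective error follows Davis et al. [3]. Our lower bounds combine the maximum function of Nemirovski and Yudin [11] with the alternating chain of [2,15]. They also use the idea that an iterate can encode the examples already seen [7,12]. The new ingredients are the dual analysis of a shuffled pass and the constructions that force every span solver to expose its history to the oracle.

## 5 Lower Bounds

The first result shows that Theorem 2 cannot be improved within the class of span solvers.

**Theorem 3.** *Let $R,\lambda>0$, $m\ge4$ and $T\ge1$. For each statement below there is a problem (1), with an oracle, on which it holds for the output $\hat w$ of every on-line span solver making $T$ passes in any orders.*

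*(a) $P(\hat w)-P^*\ge R^2/(12\lambda mT)$.*

*(b) $P(\hat w)-P^*>R^2/(\lambda m)$, provided that $m\ge(50T)^{6^T}$.*

*Consequently, for $K\ge m$, such solvers need $\Omega(K/m+\log\log m)$ passes in the worst case.*

The second result shows that shuffling the data once is not enough.

**Theorem 4.** *Let $R,\lambda>0$, $m\ge4$ and $T\ge1$. There is a problem (1), with an oracle, such that for every permutation of $\mathcal I$, every on-line span solver making $T$ passes in that fixed order has*
$$P(\hat w)-P^*\ge\frac{R^2}{768\,\lambda\,m^{3/4}T^{5/4}}.$$
*Consequently, such solvers need $\Omega(K^{4/5}/m^{3/5})$ passes in the worst case.*

In both theorems the problem is fixed before the orders are chosen, and the bound holds for every run. The problems have very large dimension and label sets.

The proofs, in Sections S.3–S.5, share one mechanism. Every useful feature vector carries an extra component, which records the examples that led to it and increases their losses. Removing this component requires calling those examples again. In Theorem 3 each removal creates a smaller component of the same kind, which must wait for a later pass. In Theorem 4 the removal must alternate many times between two groups of examples, and the recorded order ensures that the groups do not interleave.

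## 6 Conclusions

For $\varepsilon\le R^2/(\lambda m)$, the best on-line span solver for the SO-SVM needs $\Theta(R^2/(\lambda m\varepsilon)+\log\log m)$ passes in the worst case. Reshuffling attains this bound with a certificate and little memory, while any fixed order can be polynomially slower. We have not shown that the exponents in Theorem 4 are tight, and our lower bounds do not cover solvers that leave the span. We make no claim about the practical speed of Algorithm 3.

## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically. In: NeurIPS (2018)
2. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: NIPS (2015)
3. Davis, D., Drusvyatskiy, D., Xiao, L., Zhang, J.: From low probability to high confidence in stochastic convex optimization. JMLR 22 (2021)
4. Feldman, V., Koren, T., Talwar, K.: Private stochastic convex optimization: optimal rates in linear time. In: STOC (2020)
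5. Franc, V.: FASOLE: Fast Algorithm for Structured Output LEarning. In: ECML PKDD, LNCS 8724, pp. 402–417 (2014)
6. Joachims, T., Finley, T., Yu, C.-N.: Cutting-plane training of structural SVMs. Machine Learning 77(1), 27–59 (2009)
7. Koren, T., Livni, R., Mansour, Y., Sherman, U.: Benign underfitting of stochastic gradient descent. In: NeurIPS (2022)
8. Lacoste-Julien, S., Jaggi, M., Schmidt, M., Pletscher, P.: Block-coordinate Frank-Wolfe optimization for structural SVMs. In: ICML (2013)
9. Liu, Z., Zhou, Z.: Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In: ICML (2025)
10. Mishchenko, K., Khaled, A., Richtárik, P.: Random reshuffling: simple analysis with vast improvements. In: NeurIPS (2020)
11. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Schliserman, M., Sherman, U., Koren, T.: The dimension strikes back with gradients. In: ALT (2025)
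13. Shalev-Shwartz, S., Kakade, S.: Mind the duality gap: logarithmic regret algorithms for online optimization. In: NIPS (2008)
14. Shamir, O.: Without-replacement sampling for stochastic gradient methods. In: NIPS (2016)
15. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NIPS (2016)
16. Random reshuffling: general analysis and improved rates. arXiv:2612.42798
17. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654

## Supplementary Material

### S.1 Proof of Theorem 1

Lemmas 1–3 concern one call of PASS with fixed inputs. Put $\rho_t=(m-t+1)^{-1/2}$, so that $\sum_{t=1}^m\rho_t\le2\sqrt m$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be deterministic vectors of norm at most $R$, with mean $\bar\xi$. If the random vector $d$ depends only on $\pi(1),\dots,\pi(t-1)$, then*
$$\big|\mathbb E\langle\xi_{\pi(t)}-\bar\xi,d\rangle\big|\le R\rho_t\sqrt{\mathbb E\|d\|^2}.$$

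*Proof.* Given the first $t-1$ indices, the mean of $\xi_{\pi(t)}-\bar\xi$ is the average $\zeta$ of $\xi_i-\bar\xi$ over the unvisited examples. These form a uniformly random subset of size $m-t+1$. The variance formula for sampling without replacement gives
$$\mathbb E\|\zeta\|^2=\frac{t-1}{(m-1)(m-t+1)}\cdot\frac1m\sum_i\|\xi_i-\bar\xi\|^2\le R^2\rho_t^2 .$$
Apply the Cauchy–Schwarz inequality to $\mathbb E\langle\zeta,d\rangle$. ∎

**Lemma 2.** *There are deterministic points $z_1,\dots,z_{m+1}$ with*
$$\mu(A+t-1)\sqrt{\mathbb E\|w_t-z_t\|^2}\le5R\sqrt m\qquad(1\le t\le m+1).$$
*If $A=0$, one can take $z_t=w_Q$ for all $t$.*

*Proof.* We choose $z_t$ and subgradients $\xi_{t,i}\in\partial f_i(z_t)$, with mean $\bar\xi_t$, so that
$$(A+t)z_{t+1}=(A+t-1)z_t+c-\bar\xi_t/\mu .$$
If $A>0$, start at $z_1=u$ and use any subgradients. If $A=0$, take $z_t=w_Q$ and subgradients with mean $-\mu(w_Q-c)$, which exist by optimality of $w_Q$.

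Put $d_t=\mu(A+t-1)(w_t-z_t)$. In both cases $d_1=0$ and $d_{t+1}=d_t-(g_t-\bar\xi_t)$. Monotonicity of $\partial f_{\pi(t)}$ gives $\langle g_t-\xi_{t,\pi(t)},d_t\rangle\ge0$. Hence
$$\|d_{t+1}\|^2\le\|d_t\|^2-2\langle\xi_{t,\pi(t)}-\bar\xi_t,d_t\rangle+4R^2 .$$
Let $\delta^2=\max_t\mathbb E\|d_t\|^2$. Taking expectations, applying Lemma 1 and summing gives $\delta^2\le4R\sqrt m\,\delta+4R^2m$. Thus $\delta\le(2+2\sqrt2)R\sqrt m\le5R\sqrt m$. ∎

**Lemma 3.** *Let $A>0$ and $\|u-c\|\le R/\mu$. There is a random variable $V$ such that, simultaneously for all $w$,*
$$\frac{\mu A}2\|w-u\|^2+mL(w,\beta)=\frac{\mu(A+m)}2\|w-w_{m+1}\|^2+V,\tag{3}$$
*and $\mathbb EV\ge mQ^*-12R^2m/(\mu A)$.*

*Proof.* Let $q_t(w)=\frac\mu2\|w-c\|^2+s_{\pi(t)}(\hat y_t,w)$. Then $\sum_tq_t=mL(\cdot,\beta)$ and $w_{t+1}=w_t-\nabla q_t(w_t)/(\mu(A+t))$. Completing the square gives
$$\frac{\mu(A+t-1)}2\|w-w_t\|^2+q_t(w)=\frac{\mu(A+t)}2\|w-w_{t+1}\|^2+V_t,$$
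where
$$V_t=q_t(w_t)-\frac{\|\nabla q_t(w_t)\|^2}{2\mu(A+t)}.$$
Summing over $t$ proves (3) with $V=\sum_tV_t$.

The vector $w_t-c$ is a convex combination of $u-c$ and vectors $-g_{t'}/\mu$, so $\|w_t-c\|\le R/\mu$. Therefore $\|\nabla q_t(w_t)\|\le2R$ and $V_t\ge q_t(w_t)-2R^2/(\mu A)$.

Fix $t$, let $\bar w=\mathbb Ew_t$, and choose $\xi_i\in\partial f_i(\bar w)$. By convexity and $\mathbb E(w_t-\bar w)=0$,
$$\mathbb Ef_{\pi(t)}(w_t)\ge F(\bar w)+\mathbb E\langle\xi_{\pi(t)}-\bar\xi,\,w_t-\bar w\rangle .$$
We have $\mathbb E\|w_t-\bar w\|^2\le\mathbb E\|w_t-z_t\|^2$. By Lemmas 1 and 2, the last term of the display is therefore at least $-5R^2\rho_t\sqrt m/(\mu A)$.

The label $\hat y_t$ is a maximizer at $w_t$, and $\mathbb E\|w_t-c\|^2\ge\|\bar w-c\|^2$. Hence
$$\mathbb Eq_t(w_t)\ge Q(\bar w)-\frac{5R^2\rho_t\sqrt m}{\mu A}\ge Q^*-\frac{5R^2\rho_t\sqrt m}{\mu A}.$$
Summing over $t$ gives $\mathbb EV\ge mQ^*-(10+2)R^2m/(\mu A)$. ∎

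*Proof of Theorem 1.* Lemma 2 with $A=0$ gives $\mathbb E\|u_0-w_Q\|^2\le25R^2/(\mu^2m)$. Every $u_e$ is within $R/\mu$ of $c$. Thus Lemma 3 applies to each pass $e\ge1$, conditionally on the earlier passes. Call its random variable $V^e$.

Multiply (3), with $A=me/2$, by $(e+1)/m$. The coefficients of $\frac\mu2\|w-u_{e-1}\|^2$ and $\frac\mu2\|w-u_e\|^2$ become $e(e+1)/2$ and $(e+1)(e+2)/2$, so the sum over $e$ telescopes. With $W=\sum_e(e+1)=T(T+3)/2$, we obtain for all $w$
$$\frac\mu2\|w-u_0\|^2+WL(w,\alpha)\ge\sum_{e=1}^T\frac{e+1}mV^e .$$
Since $(e+1)/e\le2$, the right side has expectation at least $WQ^*-48TR^2/(\mu m)$.

Now set $w=w(\alpha)$, so that $L(w,\alpha)=D_Q(\alpha)$. By (2),
$$\frac\mu2\|w(\alpha)-u_0\|^2\le2\big(Q^*-D_Q(\alpha)\big)+\mu\|u_0-w_Q\|^2 .$$
It follows that
$$(W-2)\,\mathbb E[Q^*-D_Q(\alpha)]\le\frac{(48T+25)R^2}{\mu m}.$$
For $T\ge2$ we have $W-2\ge T^2/2$ and $96+50/T\le121$, which proves the theorem. ∎

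### S.2 Proofs of Theorem 2 and Corollary 1

Consider one execution of steps 1–3, with rounds $j=0,\dots,J-1$. The numbers $J,\lambda_j,\kappa_j,T_j$ are deterministic.

*Number of passes.* We have $\kappa_0=K/m$ and $\kappa_{j+1}=\min\{\kappa_j/4,\kappa_j^{3/2}\}$. The loop ends once $\kappa_j\le1/(2m)$. After $\mathcal O(\log(2+\kappa_0))$ rounds, $\kappa_j\le1/16$. From then on, $\log(1/\kappa_j)$ is multiplied by $3/2$ in each round. Hence $J=\mathcal O(\log(2+\kappa_0)+\log\log m)$. Since $\sqrt{\kappa_0\kappa_j}\le2^{-j}\kappa_0$, the number of passes is
$$1+\sum_j(T_j+1)=\mathcal O(\kappa_0+J)=\mathcal O(K/m+\log\log m).$$

*Accuracy.* Define $P_0=P$ and
$$P_{j+1}(w)=P_j(w)+\frac{\lambda_{j+1}-\lambda_j}2\|w-v_j\|^2 .$$
Up to an additive constant, $P_j$ is the function $Q$ with parameters $(\lambda_j,c_j)$. Let $w_j^*$ be its minimizer. Evaluating $P_{j+1}$ at $w_j^*$ gives
$$\min P_{j+1}-\min P_j\le\frac{\lambda_{j+1}}2\|w_j^*-v_j\|^2 .$$
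Round $j$ uses fresh permutations, so Theorem 1 applies conditionally on $c_j$. Together with (2), it yields
$$\mathbb E[\min P_{j+1}-\min P_j]\le\frac{\lambda_{j+1}}{\lambda_j}\cdot\frac{121\varepsilon\kappa_j}{T_j}=121\varepsilon\,\frac{\max\{4\kappa_j,\sqrt{\kappa_j}\}}{T_j}.$$
The terms $4\kappa_j/T_j$ are at most $4\cdot2^{-j}/5000$ and sum to at most $8/5000$. The maximum equals $\sqrt{\kappa_j}$ only if $\kappa_j\le1/16$, and over these rounds $\sum\sqrt{\kappa_j}/T_j\le0.5/5000$. Theorem 1 also gives $\mathbb E[P^*-D(\alpha^0)]\le121\varepsilon/5000$.

Because $F$ is $R$-Lipschitz, every $w$ satisfies
$$P_J(w)\ge P_J(c_J)-R\|w-c_J\|+\frac{\lambda_J}2\|w-c_J\|^2\ge P_J(c_J)-\frac{R^2}{2\lambda_J}.$$
Thus $P(\hat w)\le P_J(c_J)\le\min P_J+\varepsilon/4$. Altogether,
$$\mathbb E[P(\hat w)-D(\alpha^0)]\le\frac\varepsilon4+\frac{121\cdot9.5}{5000}\,\varepsilon<\frac\varepsilon2 .$$
The gap is non-negative, so by Markov's inequality step 4 succeeds with probability at least $1/2$. The expected number of executions is at most two. ∎

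*Proof of Corollary 1.* Let the affine minorant defined by a returned subgradient play the role of a label. The proofs above are unchanged, and computing $\hat w$ requires only the subgradients. Run steps 1–2 with $\varepsilon=C'RB/\sqrt{mT}$ and $\lambda=\varepsilon/B^2$, and output $\hat w=c_J$. Then $K/m=T/C'^2$, so at most $T$ passes are used when $C$ and $C'$ are large enough. For $\|w\|\le B$,
$$\mathbb EF(\hat w)\le P^*+\varepsilon/2\le F(w)+\varepsilon. \qquad ∎$$

### S.3 Recorders

*Normalization.* We take $\lambda=1$ and construct non-negative functions $f_i$, each a maximum of finitely many affine pieces with slopes of norm at most $R_0$. To obtain an SO-SVM, add one constant to all pieces so that their constant terms are positive, and regard the pieces as labels. Then add the true label, which is never a maximizer. Objective differences are unchanged.

Multiplying the features by $\sigma\sqrt\lambda$ and the losses by $\sigma^2$ gives an equivalent problem with regularization $\lambda$, whose objective is scaled by $\sigma^2$. An error $\epsilon_0$ in our construction therefore becomes $\epsilon_0R^2/(\lambda R_0^2)$.

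Let $N=mT$, an upper bound on the number of calls.

*Definition.* A *recorder* has a length $k$, a target $b\ge0$, a set of examples that *hold* it, and coordinate vectors $e_1,\dots,e_k$. A *record* $\nu$ consists of a word over $\mathcal I$ of length $|\nu|\in\{1,\dots,k\}$ and a copy number in $\{0,\dots,N\}$. Each record has its own marker coordinate $o_\nu$ and a unit *tag* $\tau_\nu$. The vectors $e_r,o_\nu,\tau_\nu$ are mutually orthogonal. Put
$$a_\nu=e_{|\nu|}+o_\nu+\tau_\nu,\qquad\varphi(w)=\max_\nu|\langle a_\nu,w\rangle-b|,$$
$$x_\nu=\langle o_\nu,w\rangle,\qquad\eta_r=\langle e_r,w\rangle-b .$$
We include zero among the affine pieces of $\varphi$.

*Tie-breaking.* When a holder $i$ is called at $w$, the oracle selects a maximizing piece of $\varphi$ by the first applicable rule.

1. If $\varphi(w)=0$, select the zero piece.
2. If $\varphi(w)>\max_r|\eta_r|$, select a maximizing record.
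3. Otherwise let $r$ be the smallest index with $|\eta_r|=\varphi(w)$. If $r=1$, use the word $(i)$. If $r>1$, find a record $\nu'$ of length $r-1$ or $r$ with $x_{\nu'}\ne0$, and append $i$ to its first $r-1$ letters. Select a copy $\nu$ of the resulting word with $\langle o_\nu+\tau_\nu,w\rangle=0$.

In cases 2 and 3 we say that the recorder *returns* the record. It then contributes $\pm a_\nu$, with the maximizing sign. Remaining choices follow a fixed ordering. At points where the rule cannot be executed, any fixed maximizer is used. The answer depends only on $(i,w)$.

*Properties.* In each construction below, every point $w$ available to a span solver will satisfy two conditions:

- **(I)** If $\nu$ has not been returned, then $x_\nu=\langle\tau_\nu,w\rangle=0$.
- **(II)** There is a number $\eta_0$, independent of $r$, such that $\eta_r=\eta_0+\sum_{|\nu|=r}x_\nu$ for $1\le r\le k$.

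A recorder returns at most $N$ records, so every word has an unreturned copy. By (I), $\varphi(w)\ge\max_r|\eta_r|$, and rule 2 can only repeat an earlier record. Rule 3 can always be executed: if $r>1$, then $\eta_{r-1}\ne\eta_r$, so $\nu'$ exists by (II), and it was returned earlier by (I). Induction over the calls now gives:

- **(III)** If a returned record has the word $(i_1,\dots,i_r)$, then there are calls to $i_1,\dots,i_r$, in this temporal order and no later than its first return, at each of which this recorder returned a record.

Call a record *long* if $|\nu|>k/2$. By (II), $|\eta_0|\le\varphi(w)+\sum_{|\nu|=r}|x_\nu|$ for each $r$. Averaging over $r>k/2$ gives
$$|\eta_0|\le\varphi(w)+\frac2k\sum_{\nu\text{ long}}|x_\nu| .\tag{4}$$

### S.4 Proof of Theorem 3

**Part (a).** Let every $f_i$ be the function $\varphi$ of one recorder with $k=N+1$ and $b=1/k$, whose tags are separate coordinates. Then $R_0^2=3$, and (I) and (II) hold with $\eta_0=-b$.

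Some length $r$ has no returned record, so $P(\hat w)\ge\varphi(\hat w)\ge b$. At $w^\circ=b\sum_re_r$ we have $P(w^\circ)=kb^2/2=b/2$. The error is at least $1/(2k)\ge1/(4N)$. Rescaling proves (a).

**Part (b).** *Lengths.* Put
$$k_1=\lfloor m/25\rfloor,\qquad k_{j+1}=\lfloor k_j^4/(64N^3)\rfloor\quad(1\le j\le T).$$
These numbers are positive. Indeed, the ratios $\theta_j=k_j/N$ decrease, and $1/(50T)\le\theta_1\le1/25$. If $N\theta_j^6\ge1$, then $N\theta_j^4/64\ge2N\theta_j^6$, so $k_{j+1}\ge N\theta_j^6$. Induction and the assumption on $m$ give $k_{j+1}\ge N(50T)^{-6^j}\ge1$ for $j\le T$.

*Construction.* We arrange recorders in a tree with generations $1,\dots,T+1$. Those of generation $j$ have length $k_j$. The root has target $b=1/(2k_1)$ and is held by all examples.

Every record $\nu$ of a recorder of generation $j\le T$ has a child recorder on new coordinates. The child has target $0$ and is held by the examples occurring in the word of $\nu$. If $e'_1,\dots,e'_{k_{j+1}}$ are the child's coordinate vectors, set
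$$\tau_\nu=k_{j+1}^{-1/2}\sum_re'_r .$$
In the last generation, the tags are separate coordinates.

Let $M_j=N^{j-1}$. Let $S_{ij}(w)$ be the largest sum of at most $M_j$ values $\varphi_G(w)$ over distinct recorders $G$ of generation $j$ held by $i$. Define
$$f_i=\sum_{j=1}^{T+1}2^{-j}M_j^{-1/2}S_{ij}.$$
This is a maximum of finitely many affine functions. Within one generation, vectors $a_\nu$ of different recorders are orthogonal, so we may take $R_0^2=3$. The oracle combines the pieces selected by the recorders in the maximizing sums.

*Available points.* Call a recorder *active* if it is the root or its parent record has been returned. By induction over the calls, an inactive recorder returns nothing. Indeed, its function involves only its own coordinates and its children's vectors $e'_r$. No vector returned so far touches these, so its value is zero and rule 1 applies.

Every available $w$ is a combination of returned vectors $a_\nu$, and the marker shows that the coefficient of $a_\nu$ is $x_\nu$. Hence (I) and (II) hold. Here $\eta_0=-b$ for the root, and $\eta_0=x_\nu/\sqrt{k_{j+1}}$ for the child of a record $\nu$ of generation $j$.

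Each recorder returns at most $N$ records, so at most $M_j$ recorders of generation $j$ are active. At available points, $S_{ij}$ is thus the sum over all recorders of generation $j$ held by $i$.

*One generation per pass.* We claim that a recorder of generation $j$ returns nothing before pass $j$. This is trivial for $j=1$. Suppose a recorder of generation $j+1$ returns a record at a call to example $i$. Its parent record was returned earlier and contains the letter $i$. By (III), the parent recorder returned a record at an earlier call to $i$. By induction, that call was in pass $j$ or later. Two calls to $i$ lie in different passes, which proves the claim.

In particular, generation $T+1$ returns nothing.

*The error.* Let $\mathcal G_1$ consist of the root. Let $\mathcal G_{j+1}$ consist of the children of the returned long records of recorders in $\mathcal G_j$. By (III), an example occurs at most $T$ times in a returned word. Each member of $\mathcal G_{j+1}$ is therefore held by at least a fraction $p_{j+1}=k_j/(2N)$ of the examples. Set $p_1=1$.

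At the output $\hat w$, define
$$E_j=M_j^{-1/2}\sum_{G\in\mathcal G_j}|\eta_0(G)|,\qquad\Phi_j=M_j^{-1/2}\sum_{G\in\mathcal G_j}\varphi_G(\hat w).$$
Then $F(\hat w)\ge\sum_j2^{-j}p_j\Phi_j$. Inequality (4) gives $E_{T+1}\le\Phi_{T+1}$ and, for $j\le T$,
$$E_j\le\Phi_j+\frac{2\sqrt{Nk_{j+1}}}{k_j}E_{j+1}\le\Phi_j+\frac{p_{j+1}}2E_{j+1}.$$
Since all $p_j\le1$, iterating yields
$$b=E_1\le\sum_j2^{1-j}p_j\Phi_j\le2F(\hat w).$$

Thus $P(\hat w)\ge b/2$. At the point $w^\circ=b\sum_re_r$, built from the root's coordinates, every recorder has value zero. Hence $P^*\le k_1b^2/2=b/4$. The error is at least $1/(8k_1)>3/m$, and rescaling proves (b).

For $K\ge m$ we have $\varepsilon\le R^2/(\lambda m)$. Part (a) then forces $\Omega(K/m)$ passes and part (b) forces $\Omega(\log\log m)$. ∎

### S.5 Proof of Theorem 4

*Construction.* Put
$$\ell=\lceil2m^{3/4}T^{1/4}\rceil,\qquad k=8T\ell,\qquad H=2T+1,\qquad M=2THN .$$
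Use one recorder of length $k$ and target $b=1/k$, held by all examples. Each record $\nu$ has its own coordinate vectors $z_{\nu,q,h}$ for $1\le q\le2T$ and $1\le h\le H$. Its tag is
$$\tau_\nu=(2TH)^{-1/2}\sum_{q,h}z_{\nu,q,h}.$$

For a long record $\nu$, divide the first $k/2$ letters of its word into $2T$ consecutive segments of length $2\ell$. Segment $q$ defines the *links*
$$d_{\nu,q,h}=z_{\nu,q,h}-z_{\nu,q,h-1}\qquad(1\le h\le H),$$
where $z_{\nu,q,0}=0$. Links with odd $h$ are held by the examples in the first half of the segment. Links with even $h$ are held by those in the second half.

Let $S_i(w)$ be the largest sum of at most $M$ values $|\langle d,w\rangle|$ over distinct links $d$ held by $i$. Define
$$f_i=\varphi+M^{-1/2}S_i .$$
A signed sum of at most $M$ links has norm at most $2\sqrt M$, so we may take $R_0=4$. The oracle follows the recorder's rule for $\varphi$. For $S_i$ it includes only links with $\langle d,w\rangle\ne0$, and we call these links returned. Nothing in this construction depends on the order of the examples.

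*Available points.* An available point is a combination of returned vectors $a_\nu$ and returned links. By induction over the calls, its coordinates $z_{\nu,q,h}$ vanish until $\nu$ is returned. Hence (I) and (II) hold with $\eta_0=-b$. At most $M$ links have a non-zero value, so $S_i$ is the sum over all links held by $i$.

*Slow progress along the links.* Fix a returned long record $\nu$. The calls given by (III) cross at most $T-1$ boundaries between passes. Therefore at least $T$ of its segments come from calls within a single pass. Fix such a segment $q$. Its $2\ell$ letters are distinct, and its first half precedes its second half in the solver's order. Because the order is fixed, this precedence holds in every pass.

Let $h^*$ be the largest index of a link of $(\nu,q)$ returned so far, with $h^*=0$ initially. At an available point, the coordinates with index $h>h^*$ all equal $x_\nu/\sqrt{2TH}$. Links with index above $h^*+1$ therefore have value zero. So $h^*$ can increase only by one, and only at a call to a holder of link $h^*+1$.

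Successive increases alternate between the two halves of the segment, so each pass contains at most two. At the end, $h^*\le2T<H$. The links sum to $z_{\nu,q,H}$, and hence
$$\sum_{h=1}^H|\langle d_{\nu,q,h},\hat w\rangle|\ge|\langle z_{\nu,q,H},\hat w\rangle|=\frac{|x_\nu|}{\sqrt{2TH}}.$$

*The error.* Each of these links has $\ell$ holders. Summing over $T$ such segments for every returned long record gives
$$F(\hat w)\ge\varphi(\hat w)+\frac{\ell T}{m\sqrt M\sqrt{2TH}}\sum_{\nu\text{ long}}|x_\nu|=\varphi(\hat w)+\frac{\ell}{2mH\sqrt N}\sum_{\nu\text{ long}}|x_\nu| .$$
Our parameters satisfy $\ell k=8T\ell^2\ge32mT\sqrt N\ge4mH\sqrt N$. The last coefficient is thus at least $2/k$, and (4) gives $P(\hat w)\ge F(\hat w)\ge b$.

At $w^\circ=b\sum_re_r$ all $f_i$ vanish, so $P^*\le kb^2/2=b/2$. Since $k\le24m^{3/4}T^{5/4}$,
$$P(\hat w)-P^*\ge\frac1{2k}\ge\frac1{48\,m^{3/4}T^{5/4}}.$$
Rescaling with $R_0=4$ completes the proof. ∎
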